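\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{strategy}{Strategy}
\newtheorem{algo}{Algorithm}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Optimal Iteration-Complexity of the Subgradient Method\\ on Hadamard Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the curvature is at least $\kappa<0$ and a solution lies within distance $D$, the subgradient method minimizes a Lipschitz convex function to relative accuracy $\epsilon$ in $O((1+\sqrt{|\kappa|}D)\epsilon^{-2})$ iterations. We ask how far other step-sizes can lower the geometric factor. On every Hadamard surface, in the limit $\epsilon\to0$, the best worst-case factor is $1+\log L(D)$ up to absolute constants, where $L(D)$ is the best common Lipschitz constant of the exponential maps on balls of radius $D$. No lower curvature bound is needed. The upper bound is attained by a locally damped Polyak step-size, which uses $D$ and the optimal value. In the lower bound, one function with a fixed choice of subgradients is slow for all step-size sequences at once. The same construction shows that the known factor is of optimal order for the method on every Hadamard manifold of dimension at least two with pinched negative curvature, and on the positive definite matrices of size at least two.
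\end{abstract}

\section{Introduction}
We study the number of iterations that the subgradient method needs for the problem
\begin{equation}\label{eq:P}
\min\{f(p)~:~p\in\M\},
\end{equation}
where $\M$ is a {\it Hadamard manifold} and $f:\M\to\R$ is {\it convex and Lipschitz continuous} with constant $\tau$. A solution is assumed to lie within distance $D$ of the starting point, and the goal is an iterate whose value exceeds the optimal value $f^*$ by at most $\epsilon\tau D$.

The Riemannian method is due to Ferreira and Oliveira \cite{FO}. Complexity bounds were proved in \cite{BFM} for nonnegative curvature and by Zhang and Sra \cite{ZS} for Hadamard manifolds with curvature at least $\kappa<0$; see \cite{BCLM} for recent convergence results. Ferreira, Louzeiro and Prudente \cite{FLP} treated exogenous and Polyak step-sizes on all complete manifolds with curvature at least $\kappa$. With the best damping parameter, \cite[Lemma~4]{FLP} gives the bound
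\begin{equation}\label{eq:zeta}
\zeta\,\epsilon^{-2},\qquad \zeta:=\frac{\sqrt{|\kappa|}D}{\tanh(\sqrt{|\kappa|}D)}\le 1+\sqrt{|\kappa|}D .
\end{equation}
They close by suggesting that curvature unbounded below may call for a different step-size strategy, because one loses control of how geodesics separate.

In hyperbolic space, a lower bound of order \eqref{eq:zeta} was proved by Criscitiello and Boumal \cite{CB} for a class of methods, and recently by Criscitiello \cite{Cr} and by Wu et al.\ \cite{Wu} for all deterministic first-order methods. These results use constant curvature and a dimension proportional to the number of iterations. Growing dimension cannot be avoided there, since in a hyperbolic space of fixed dimension cutting planes converge linearly \cite{CMB}. Thus they do not say what the best step-sizes achieve on one given manifold, nor which feature of a variable curvature slows the method down.

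We answer both questions for every Hadamard surface, asymptotically as $\epsilon\to0$. Put
\begin{equation}\label{eq:L}
L(D):=\sup\left\{\|d(\exp_p)_\xi\|~:~p\in\M,\ \|\xi\|\le D\right\}\in[1,+\infty].
\end{equation}
We prove that the coefficient of $\epsilon^{-2}$, for the best step-sizes and the worst starting point, lies between
$$
10^{-7}\,(1+\log L(D))\qquad\mbox{and}\qquad 24\,(1+\log L(D));
$$
see Corollary~\ref{cor:main}. The upper bound is attained by a new version of Polyak's rule, which uses $f^*$, $D$ and the metric. The lower bound holds even if the step-sizes are chosen with full knowledge of $f$, the choice of subgradients being part of the problem data. So the separation of geodesics is indeed what matters, but it enters only through a logarithm. We give a surface on which the best factor is $O(\log D)$, while Polyak's rule with any constant damping pays order $D$, and a surface with curvature unbounded below on which the factor has the same order as in the hyperbolic plane. In every dimension $n\ge2$ and for curvature at most $-b^2$, the construction also gives the lower bound $10^{-6}(1+bD)\epsilon^{-2}$ for all $\epsilon\le1/40$.

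Section~\ref{sec:aux} collects the geometric estimates. In Section~\ref{sec:main} we prove first the upper bound and then the lower bounds. Section~\ref{sec:ex} is devoted to examples, and Section~\ref{sec:concl} to final comments.

\section{Notations and basic estimates}\label{sec:aux}
For the standard facts used here see \cite{BH,Sakai}. {\it Throughout, $\M$ is a Hadamard manifold of dimension at least two}, that is, a complete, simply connected, smooth Riemannian manifold with sectional curvature $K\le0$. It is called a Hadamard surface if its dimension is two. Closed balls are denoted by $B[p,r]$. The distance $d$ is convex on $\M\times\M$, and $\exp_p^{-1}:\M\to T_p\M$ is $1$-Lipschitz. For a unit vector $v\in T_p\M$ we write
$$
H(p,v,q):=\frac12\,\frac{d^2}{dt^2}\Big|_{t=0}d^2(\exp_p(tv),q).
$$
This is a continuous function and $H\ge1$. If $K\ge\kappa$ and $d(p,q)\le D$, then $H(p,v,q)\le\zeta$. A vector $s\in T_p\M$ belongs to the subdifferential $\partial f(p)$ of a convex function if $f(q)\ge f(p)+\langle s,\exp_p^{-1}q\rangle$ for all $q$; it suffices to check this for $q$ near $p$.

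The letter $\gamma$ always denotes a unit speed geodesic defined on $\R$, and
$$
\rho_p(u):=d(p,\gamma(u)).
$$
If $p\notin\gamma(\R)$, then $\rho_p$ is smooth, $|\rho_p'|<1$ and $(\rho_p\rho_p')'\ge1$. In particular, $\rho_p$ is strictly convex. Negative curvature near $\gamma$ gives some convexity even when $p$ is allowed to move.

\begin{lemma}\label{lem:second}
Let $t\mapsto(p(t),u(t))$ be a geodesic of $\M\times\R$ with value $(p,u)$ at $t=0$. Assume that $0<\delta\le\rho_p(u)$, $|\rho_p'(u)|\le1/2$, $0\le\beta\delta^2\le1$, and $K\le-\beta$ on $B[\gamma(u),\delta]$. Then
$$
\frac{d^2}{dt^2}\Big|_{t=0}d\big(p(t),\gamma(u(t))\big)\ge\frac12\,\beta\,\delta\,u'(0)^2 .
$$
\end{lemma}
\begin{proof}
By the second variation formula, the left side is the index form of a normal Jacobi field $Z$ along the segment from $\gamma(u)$ to $p$, with $\|Z(0)\|^2=(1-\rho_p'(u)^2)u'(0)^2\ge\frac34u'(0)^2$. The integrand of the index form is nonnegative, so the form is at least
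$$
\int_0^\delta\left(\|Z'\|^2+\beta\|Z\|^2\right)\ge\|Z(0)\|^2\sqrt\beta\,\tanh(\sqrt\beta\,\delta).
$$
Here we minimized each component in a parallel frame with its initial value fixed; the minimizer is a multiple of $r\mapsto\cosh(\sqrt\beta(\delta-r))$. Finally, $\tanh r\ge3r/4$ on $[0,1]$.
\end{proof}

{\it In the rest of this section $\M$ is a surface.} Given $\gamma$ and $a\in\R$, let $J_a$ solve
$$
J''=|K\circ\gamma|\,J,\qquad J(a)=0,\qquad J'(a)=1,
$$
and put $\lambda_a:=J_a'/J_a$ on $(a,+\infty)$. Since $J_a$ is convex there, $J_a(u)/(u-a)$ is nondecreasing and at least $1$. The description of $d\exp$ by Jacobi fields gives
\begin{equation}\label{eq:LJ}
L(D)=\sup_\gamma\frac{J_0(D)}{D},\qquad\qquad \log\frac{J_0(D)}{D}=\int_0^D\Big(\lambda_0(u)-\frac1u\Big)du .
\end{equation}

\begin{lemma}\label{lem:jacobi}
The following inequalities hold:
\begin{itemize}
\item[(i)] $0\le\lambda_{a'}(u)-\lambda_a(u)\le 1/(u-a')-1/(u-a)$, for $a\le a'<u$;
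\item[(ii)] $\lambda_0(u)-1/u\le1/\ell+\int_{u-\ell}^u|K\circ\gamma|$, for $u>0$ and $\ell>0$;
\item[(iii)] $L(2D)\le2L(D)^3$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $u$, and let $X,Y$ solve the Jacobi equation with $X(u)=1$, $X'(u)=0$, $Y(u)=0$, $Y'(u)=-1$. Then $X'Y-XY'=1$, $Y(a)\ge u-a$ and $\lambda_a(u)=X(a)/Y(a)$. The derivative of $\lambda_a(u)$ in $a$ is therefore $Y(a)^{-2}\in(0,(u-a)^{-2}]$, which gives (i).

By (i), $\lambda_0(u)-1/u\le\lambda_{u-\ell}(u)$, whatever the sign of $u-\ell$. For $J=J_{u-\ell}$ we have $J(u)\ge\ell$ and $J'(u)\le1+J(u)\int_{u-\ell}^u|K\circ\gamma|$. This gives (ii).

For $a=D/2$ and $a=D$, item (i) yields
$$
\frac{J_0(a+D)}{J_0(a+D/2)}\le\frac{J_a(a+D)}{J_a(a+D/2)}\le2L(D).
$$
Hence $J_0(2D)\le4DL(D)^3$, which is (iii).
\end{proof}

Let $\nu(u)$ be a unit normal to $\gamma$ at $\gamma(u)$, and define the continuous function
$$
H_\gamma(u):=\max_{|r|\le D}H\big(\gamma(u),\nu(u),\gamma(u-r)\big)\ge1 .
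$$
The logarithm in our results comes from the next bound on its mean value.

\begin{lemma}\label{lem:mean}
For every $\gamma$ there holds $\int_0^D(H_\gamma(u)-1)\,du\le2D\log L(2D)$.
\end{lemma}
\begin{proof}
Let $u\in[0,D]$ and $0<r\le D$. The formula for the Hessian of the distance and Lemma~\ref{lem:jacobi}(i) give
$$
H\big(\gamma(u),\nu(u),\gamma(u-r)\big)-1=r\Big(\lambda_{u-r}(u)-\frac1r\Big)\le D\Big(\lambda_{-D}(u)-\frac1{u+D}\Big).
$$
The right side is nonnegative and independent of $r$, and its integral over $[0,D]$ is at most $D\log(J_{-D}(D)/(2D))\le D\log L(2D)$. The values $r<0$ are handled by the geodesic $u\mapsto\gamma(D-u)$. Adding the two bounds proves the lemma.
\end{proof}

\section{Optimal Iteration-Complexity of the Subgradient Method}\label{sec:main}
Fix $p_0\in\M$ and $D>0$. An {\it instance} at $(p_0,D)$ consists of a constant $\tau>0$, a convex $\tau$-Lipschitz function $f:\M\to\R$ with a minimizer $p_*\in B[p_0,D]$, and a selection $s(p)\in\partial f(p)$, $p\in\M$. We use the method in the normalized form of \cite{FO,FLP}.

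\begin{algo}[Subgradient method]\label{alg}\mbox{}
\begin{description}
\item[Step 0.] Start at $p_0$, with $k=0$.
\item[Step 1.] If $f(p_k)=f^*$, {\bf stop}. Otherwise put $s_k:=s(p_k)$ and $v_k:=-s_k/\|s_k\|$, pick $t_k>0$, and let $p_{k+1}:=\exp_{p_k}(t_kv_k)$.
\item[Step 2.] Increase $k$ by one and return to {\bf Step 1}.
\end{description}
\end{algo}

We denote by $N_\epsilon\le+\infty$ the first $k$ such that $f(p_k)-f^*\le\epsilon\tau D$, and we write
$$
e_k:=\frac{f(p_k)-f^*}{\|s_k\|}\ge\frac{f(p_k)-f^*}{\tau}.
$$

\begin{strategy}[Polyak's step-size with constant damping]\label{st:polyak}
For a fixed $\alpha>0$, take $t_k:=\alpha e_k$.
\end{strategy}

This rule goes back to \cite{Polyak}. It is analyzed in \cite{FLP} for $\alpha<2/\zeta$, with $D$ the distance to the solution set. We replace the constant $\alpha$ by a test on the set of points that can still be minimizers.

\begin{strategy}[Locally damped Polyak step-size]\label{st:local}
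With $Q_k:=\{\exp_{p_k}\xi:\|\xi\|\le D,\ \langle\xi,v_k\rangle\ge e_k\}$, take
$$
t_k:=\max\left\{t\ge0~:~d^2(\exp_{p_k}(tv_k),q)\le d^2(p_k,q)-te_k\ \mbox{ for all }q\in Q_k\right\}.
$$
\end{strategy}

\begin{remark}
Strategy~\ref{st:local} needs no further evaluation of $f$. It does require solving a geometric subproblem, whose cost we do not count. In hyperbolic space, a Polyak step derived from the geometry of the possible minimizers appears in \cite[Appendix~A.3]{CB}.
\end{remark}

\subsection{Subgradient Method with Locally Damped Polyak Step-size}
In this section $\{p_k\}$ is generated with Strategy~\ref{st:local}. We set $r_k:=d(p_k,p_*)$ and
$$
A:=\max\left\{H(p,v,q)~:~q\in B[p_0,3D],\ d(p,q)\le D,\ \|v\|=1\right\}<+\infty .
$$

\begin{lemma}\label{lem:step}
The step-sizes are well defined and satisfy
\begin{equation}\label{eq:step}
e_k/A\le t_k\le e_k,\qquad\qquad t_ke_k\le r_k^2-r_{k+1}^2 .
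\end{equation}
Moreover, there are a point $q_k=\exp_{p_k}\xi_k\in Q_k$ and a point $\hat p_k$ of the segment from $p_k$ to $p_{k+1}$, with unit tangent $\hat v_k$, such that
\begin{equation}\label{eq:active}
e_k\le2\langle\xi_k,v_k\rangle-e_k=t_k\,H(\hat p_k,\hat v_k,q_k)\le At_k .
\end{equation}
\end{lemma}
\begin{proof}
Assume inductively that $r_k\le D$, and let $f(p_k)>f^*$. The subgradient inequality shows that $p_*\in Q_k$. Hence $0<e_k\le D$ and $Q_k$ is a nonempty compact subset of $B[p_0,3D]$. For $q=\exp_{p_k}\xi\in Q_k$ put $\phi_q(t):=d^2(\exp_{p_k}(tv_k),q)$. As $\phi_q''\ge2$, the quotient $(\phi_q(t)-\phi_q(0))/t$ increases strictly on $(0,+\infty)$, from $-2\langle\xi,v_k\rangle\le-2e_k$ to $+\infty$. It equals $-e_k$ at a unique $t_q>0$, which is continuous in $q$, and $t_k=\min_{q\in Q_k}t_q$.

The choice $\xi=e_kv_k$ gives $t_k\le e_k$. The choice $q=p_*$ gives the last inequality in \eqref{eq:step}, and so $r_{k+1}\le D$. Let $q_k$ attain the minimum. Taylor's formula for $\phi_{q_k}$ gives the equality in \eqref{eq:active}. The two inequalities there hold because $q_k\in Q_k$ and $\phi_{q_k}\le D^2$ on $[0,t_k]$. They imply $t_k\ge e_k/A$.
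\end{proof}

\begin{remark}\label{rem:old}
Summing \eqref{eq:step} gives $\sum_k[f(p_k)-f^*]^2\le A\tau^2D^2$, so that $N_\epsilon\le A\epsilon^{-2}$. If $K\ge\kappa$, then $A\le\zeta$. Thus Strategy~\ref{st:local} keeps the bound \eqref{eq:zeta}, in all dimensions and for all $\epsilon$. In flat space $A=1$ and $t_k=e_k$.
\end{remark}

On a surface the maximum $A$ can be replaced by a mean value. The reason is that a run with order $\epsilon^{-2}$ iterations must spend almost all of them near a single geodesic.

\begin{theorem}\label{th:upper}
Let $\M$ be a Hadamard surface, $p_0\in\M$ and $D>0$. Then Strategy~\ref{st:local} satisfies
$$
\limsup_{\epsilon\to0}\ \epsilon^2\sup N_\epsilon\le2+8\log L(2D)\le8+24\log L(D),
$$
where the supremum is taken over all instances at $(p_0,D)$.
\end{theorem}
\begin{proof}
The second inequality follows from Lemma~\ref{lem:jacobi}(iii). For the first, take $\epsilon_n\to0$ and instances $f_n$ that realize the upper limit. Normalize them so that $\tau=1$ and $f_n^*=0$, and call their minimizers $z_n\in B[p_0,D]$. Put $\delta_n:=\epsilon_nD$, let $N_n$ be the corresponding iteration counts, and let $\Theta:=\lim\delta_n^2N_n$. By Remark~\ref{rem:old}, $\Theta$ is finite, and we may assume $\Theta>0$.

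We omit $n$ from the notation for the iterates and consider only indices $k<N_n$. The letter $C$ denotes constants depending only on $\M$, $p_0$ and $D$. By \eqref{eq:step},
\begin{equation}\label{eq:basic}
e_k\ge f_n(p_k)>\delta_n,\qquad t_k\ge\delta_n/A,\qquad r_k^2-r_{k+1}^2\ge\delta_n^2/A,\qquad\sum_kt_k^2\le D^2 .
\end{equation}
All iterates lie in $B[p_0,2D]$. For $q$ in this ball, Taylor's formula gives $d^2(p_{k+1},q)\le d^2(p_k,q)-2t_k\langle\exp_{p_k}^{-1}q,v_k\rangle+Ct_k^2$. Summing, we get
\begin{equation}\label{eq:sum}
\sum_kt_k\langle\exp_{p_k}^{-1}q,v_k\rangle\le C .
\end{equation}
If $f_n(q)\le\delta_n$, then every term of this sum is nonnegative, by the subgradient inequality.

Fix $R>1$ and put $g_k:=\langle\exp_{p_k}^{-1}z_n,v_k\rangle\ge e_k$. Call $k$ {\it regular} if $g_k\le R\delta_n$ and $r_k\ge D/R$. By \eqref{eq:basic} and by \eqref{eq:sum} with $q=z_n$, the first condition fails for at most $C/(R\delta_n^2)$ indices. By the third inequality in \eqref{eq:basic}, the second fails for at most $AD^2/(R\delta_n)^2$ indices. Hence
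\begin{equation}\label{eq:irregular}
\delta_n^2N_n\le\delta_n^2\,\#\{k\mbox{ regular}\}+C/R .
\end{equation}
Pass to a subsequence along which $z_n\to z$ and the sets $\{z_n\}\cup\{p_k:k\mbox{ regular}\}$ converge in the Hausdorff distance to a compact set $S\subset B[z,D]$.

We claim that $S$ lies on a geodesic through $z$. Otherwise, there are regular iterates $y_n^1\to y^1$ and $y_n^2\to y^2$ such that $\exp_z^{-1}y^1$ and $\exp_z^{-1}y^2$ are linearly independent. Put
$$
q_n^0:=z_n,\qquad q_n^i:=\exp_{z_n}\big(R^{-1}\exp_{z_n}^{-1}y_n^i\big),\quad i=1,2 .
$$
Since $f_n(y_n^i)\le R\delta_n$, convexity gives $f_n(q_n^i)\le\delta_n$. The three limits $q^i$ do not lie on one geodesic. Hence $\sum_i|\langle\exp_p^{-1}q^i,v\rangle|>0$ for every $p$ and every unit $v\in T_p\M$: on a surface, a zero would place all $q^i$ on the geodesic through $p$ orthogonal to $v$. By compactness there is $\mu>0$ such that $\sum_i\langle\exp_{p_k}^{-1}q_n^i,v_k\rangle\ge\mu$ for all large $n$ and all $k$. Now \eqref{eq:basic} and \eqref{eq:sum} give $\mu N_n\delta_n/A\le3C$, which contradicts $\Theta>0$. Thus $S\subset\gamma([-D,D])$ for some $\gamma$ with $\gamma(0)=z$.

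Put $h(r):=H_\gamma(r)+H_\gamma(-r)-1$. We next claim that, uniformly over the regular indices,
\begin{equation}\label{eq:ratio}
e_k/t_k\le h(r_k)+o(1),\qquad n\to\infty .
\end{equation}
By compactness, it suffices to check this along sequences of regular indices $k=k(n)$ for which $(p_k,v_k,\xi_k)$ converges. The limit has the form $(\gamma(u),v,\xi)$, where $|u|=\lim r_k\ge D/R$. Since $g_k\to0$ and $u\ne0$, the vector $v$ is normal to $\gamma$. Since $t_k\le e_k\le R\delta_n\to0$, relation \eqref{eq:active} gives $\langle\xi,v\rangle=0$. So $\xi$ is tangent to $\gamma$, and $\|\xi\|\le D$. Using \eqref{eq:active} again,
$$
e_k/t_k\le H(\hat p_k,\hat v_k,q_k)\longrightarrow H\big(\gamma(u),v,\exp_{\gamma(u)}\xi\big)\le H_\gamma(u)\le h(|u|),
$$
and \eqref{eq:ratio} follows.

For regular $k$, \eqref{eq:step} and \eqref{eq:ratio} give $\delta_n^2\le e_k^2\le(h(r_k)+o(1))(r_k^2-r_{k+1}^2)$. The intervals $[r_{k+1},r_k]\subset[0,D]$ have disjoint interiors and lengths at most $R\delta_n$, and $h$ is continuous and positive. Therefore
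$$
\limsup_n\ \delta_n^2\,\#\{k\mbox{ regular}\}\le\int_0^D2r\,h(r)\,dr\le2D^2\big(1+4\log L(2D)\big),
$$
by Lemma~\ref{lem:mean} for $\gamma$ and for its reverse. Insert this in \eqref{eq:irregular} and let $R\to+\infty$. We obtain $\Theta/D^2\le2+8\log L(2D)$, as required.
\end{proof}

\subsection{Subgradient Method with Arbitrary Step-sizes}
In this section the dimension is arbitrary until Theorem~\ref{th:lower}. The hard function is a narrow valley that descends with a small slope $c$ along a geodesic. Short steps zigzag across it. Its steeper outer sides are tilted so that long steps gain nothing, and for this the valley must narrow in the direction of descent. In flat space a convex valley that has begun to narrow cannot widen again, whereas negative curvature lets it do so repeatedly.

Planar valleys that defeat line searches are classical; see \cite{Wolfe,AO}. Convex functions obtained by partial minimization of a distance are studied in \cite{AF} and serve as hard functions in \cite{Wu}. In our case the minimized expression has concave terms, which the curvature has to offset.

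\begin{definition}\label{def:wall}
Fix $\gamma$ and $0<c\le1/5$. A {\it wall} is a $C^1$ function $w:\R\to(0,+\infty)$, of class $C^2$ outside a finite set, such that $-1\le w'\le3$ and, whenever $w''(u)>0$,
$$
c^2w(u)w''(u)\le2,\qquad\qquad K\le-\frac{2w''(u)}{w(u)}\quad\mbox{on }B\big[\gamma(u),c\,w(u)/2\big].
$$
\end{definition}

Given walls $w_1,\dots,w_m$, with $m\ge0$, put $w_0(u):=3u$, $w:=\min\{w_0,\dots,w_m\}$ and
\begin{equation}\label{eq:f}
\Phi(p,u):=cu+\max\left\{\rho_p(u),\ 2\rho_p(u)-c\,w(u)\right\},\qquad\qquad f(p):=\min_{u\in\R}\Phi(p,u).
\end{equation}
Thus $\Phi$ is the maximum of $\Psi:=\rho_p(u)+cu$ and of the functions $\Psi_j:=2\rho_p(u)+cu-cw_j(u)$, $0\le j\le m$. We also define the compact interval
$$
I(p):=\{u:|\rho_p'(u)|\le c\}\quad\mbox{if }p\notin\gamma(\R),\qquad\qquad I(\gamma(u)):=\{u\}.
$$
Integrating $(\rho_p\rho_p')'\ge1$, we obtain
\begin{equation}\label{eq:short}
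|u-u'|\le c\left(\rho_p(u)+\rho_p(u')\right),\qquad u,u'\in I(p).
\end{equation}
Since $|1-w_j'|\le2$, the functions $\Psi$ and $\Psi_j$ decrease strictly in $u$ to the left of $I(p)$ and increase strictly to its right. So the minimum in \eqref{eq:f} is attained, and only in $I(p)$. Let $x(p)$ be a minimizer.

\begin{lemma}\label{lem:convex}
For each $p$ there are an open ball $V$ centered at $p$ and an open interval $I$ such that $\Phi$ is convex on $V\times I$ and $I(q)\subset I$ for all $q\in V$. The function $f$ is convex and $2$-Lipschitz, and its unique minimizer is $\gamma(0)$, with $f^*=0$.
\end{lemma}
\begin{proof}
Let $u\in I(p)$. We show that $\Phi$ is convex near $(p,u)$. The functions $\Psi$ and $\Psi_0$ are convex everywhere, so let $j\ge1$. If $\rho_p(u)<cw_j(u)$, then $\Psi_j<\Psi$ near $(p,u)$ and $\Psi_j$ can be discarded there. Otherwise $p\notin\gamma(\R)$, and all $(q,y)$ near $(p,u)$ satisfy $\rho_q(y)>cw_j(y)/2$ and $|\rho_q'(y)|<1/2$. At such a point, if $w_j''(y)>0$, apply Lemma~\ref{lem:second} with
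$$
\delta=cw_j(y)/2,\qquad\beta=2w_j''(y)/w_j(y),\qquad\mbox{so that }\ \beta\delta=cw_j''(y).
$$
It shows that the second derivative of $\Psi_j$ along any geodesic is nonnegative. If $w_j''(y)\le0$, the same follows from the convexity of $d$. Since $\Psi_j$ is $C^1$ and piecewise $C^2$ along geodesics in this neighborhood, it is convex there.

By compactness of $I(p)$, the function $\Phi$ is locally convex, hence convex, on a product $V\times I$ containing $\{p\}\times I(p)$. In $I$, the function $\rho_p$ has a chord of slope less than $-c$ and a chord of slope greater than $c$. These strict inequalities persist for $q$ near $p$, so $I(q)\subset I$ after shrinking $V$. On $V$ we then have $f=\min_{u\in I}\Phi(\cdot,u)$, which is convex. So $f$ is locally convex, and therefore convex.

Each $\Phi(\cdot,u)$ is $2$-Lipschitz, hence so is $f$. Finally, $\Phi\ge\max\{\Psi,\Psi_0\}\ge\rho_p(u)+c|u|$ and $\Phi(\gamma(0),0)=0$.
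\end{proof}

\begin{lemma}\label{lem:subgrad}
If $p\notin\gamma(\R)$ and $s\in\partial f(p)$, then $\|s\|\ge1$ and $-s$ points toward $\gamma(x(p))$. If $p=\gamma(u)$ with $u>0$, and $\nu\in T_p\M$ is a unit vector orthogonal to $\gamma$, then
\begin{equation}\label{eq:selection}
c\,\gamma'(u)+\sqrt{1-c^2}\,\nu\in\partial f(p).
\end{equation}
\end{lemma}
\begin{proof}
We have $f\le\Phi(\cdot,x(p))$ with equality at $p$, so $s$ is a subgradient of $\Phi(\cdot,x(p))$ at $p$. This is a convex function of the distance to $\gamma(x(p))$, with slopes in $[1,2]$, and the first claim follows. For the second, let $s$ be the unit vector in \eqref{eq:selection}. For all $q\in\M$ and $y\in\R$,
$$
\Phi(q,y)\ge cy+\|\exp_p^{-1}q-(y-u)\gamma'(u)\|\ge cu+\langle s,\exp_p^{-1}q\rangle .
$$
Since $f(p)=cu$, it remains to minimize over $y$.
\end{proof}

We make $f$ an instance with $\tau=2$ by selecting a vector \eqref{eq:selection} at each $\gamma(u)$ with $u>0$, and any subgradient elsewhere. Let $E$ be the open set of those $u>0$ near which $w$ is affine with slope $3$.

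\begin{lemma}\label{lem:progress}
Let $p_0=\gamma(D)$ and $c=8\epsilon$. For every sequence of step-sizes, the above instance has
$$
N_\epsilon\ge\frac1{192\,\epsilon^2}\int_{E\cap(D/4,D)}\frac{du}{w(u)} .
$$
\end{lemma}
\begin{proof}
Put $x_k:=x(p_k)$, so that $x_0=D$. Let $N$ be the first index with $x_N\le D/4$. For $k<N$ we have $f(p_k)\ge cx_k>2\epsilon D$. Thus $N_\epsilon\ge N$, and we may assume that $N$ is finite.

Let $k<N$ and $p:=p_{k+1}$. By Lemma~\ref{lem:subgrad} and the inclusion $x_k\in I(p_k)$, the geodesic $t\mapsto\exp_{p_k}(tv_k)$ crosses $\gamma$ at $\gamma(x_k)$, at an angle whose cosine is at most $c$ in absolute value. As $p$ lies on this geodesic,
\begin{equation}\label{eq:both}
x_k\in I(p_{k+1}),\qquad x_{k+1}\in I(p_{k+1}).
\end{equation}
Suppose that $\Delta:=x_k-x_{k+1}>0$, which forces $p\notin\gamma(\R)$, and let $u\in E\cap(x_{k+1},x_k)$. If $\rho_p(u)>cw(u)$, then the derivative of $\Phi(p,\cdot)$ at $u$ is
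$$
2\rho_p'(u)-2c<2\rho_p'(x_k)-2c\le0 .
$$
This is impossible, because $\Phi(p,\cdot)$ is convex on $I(p)$ and is minimal at $x_{k+1}<u$. Hence $\rho_p(u)\le cw(u)$. By \eqref{eq:short} and the triangle inequality, $\Delta\le c(2\rho_p(u)+\Delta)$, and so $\Delta\le3c^2w(u)$. Since this holds for every such $u$,
$$
\int_{E\cap(x_{k+1},x_k)}\frac{du}{w(u)}\le3c^2=192\,\epsilon^2 .
$$
The intervals $[x_{k+1},x_k]$ with $k<N$ and $x_{k+1}<x_k$ cover $[D/4,D]$. Summing over them concludes the proof.
\end{proof}

It remains to choose the walls. Given a continuous $\omega:\R\to[0,+\infty)$, which will be a minorant of $|K|$ along $\gamma$, define
\begin{equation}\label{eq:ell}
\ell(u):=\max\Big\{r\in(0,D/20]~:~r\int_{u-r}^u\omega\le1\Big\}.
\end{equation}
This function is positive and continuous, because $\int_{u-r}^u\omega-1/r$ is continuous and strictly increasing in $r$. It is a one-sided form of the length scale introduced by Otelbaev for Sturm--Liouville operators. The proof below uses Vitali's selection procedure.

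\begin{lemma}\label{lem:walls}
There are $m\ge0$, points $a_1,\dots,a_m\in[D/2,3D/4]$ and positive $C^1$ functions $w_1,\dots,w_m$ with $-1\le w_j'\le3$ such that, with $\ell_j:=\ell(a_j)$ and $B_j:=[a_j-\ell_j,a_j]$,
\begin{itemize}
\item[(i)] $w_j''=0$ outside $B_j$, while $w_j''=4\ell_j\omega$ and $8\ell_j\le w_j\le12\ell_j$ inside $B_j$; in particular $2w_j''/w_j\le\omega$;
\item[(ii)] the function $w=\min\{w_0,\dots,w_m\}$ and its set $E$ satisfy
$$
\int_{E\cap(D/4,D)}\frac{du}{w(u)}\ge\frac1{616}\int_{D/2}^{3D/4}\frac{du}{\ell(u)} .
$$
\end{itemize}
\end{lemma}
\begin{proof}
Let $G:=[D/2,3D/4]$ and $X_1:=\{u\in G:\ell(u)\int_{u-\ell(u)}^u\omega=1\}$. As long as the compact set $X_j$ is nonempty, let $a_j$ minimize $\ell$ on it, and put
$$
X_{j+1}:=\{u\in X_j:|u-a_j|\ge15\,\ell(u)\}.
$$
Then $|a_i-a_j|\ge15\max\{\ell_i,\ell_j\}$ for $i\ne j$, so the procedure stops. Define $w_j$ by
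$$
w_j(a_j):=11\ell_j,\qquad\qquad w_j'(u):=3-4\ell_j\int_{B_j\cap[u,+\infty)}\omega .
$$
The slope is $-1$ to the left of $B_j$ and $3$ to its right. Item (i) follows, and also
$$
|u-a_j|<w_j(u)\le11\ell_j+3|u-a_j|,\qquad u\in\R .
$$
Each $u\in X_1$ is removed at some stage $j$. Then $\ell_j\le\ell(u)$ and $|u-a_j|<15\ell(u)$, so $w(u)\le56\ell(u)$. If $u\in G\setminus X_1$, then $\ell(u)=D/20$ and $w(u)\le3u\le45\ell(u)$. Hence
\begin{equation}\label{eq:56}
w\le56\,\ell\quad\mbox{on }G .
\end{equation}

The intervals $[a_j-\ell_j,a_j+\ell_j]$ are disjoint and lie in $(D/4,D)$. On the $j$-th one, $w_j\le14\ell_j\le w_i$ for all $i\ne j$, including $i=0$, so that $w=w_j$. Consequently $(a_j,a_j+\ell_j)\subset E$. The integral of $1/w$ over this last interval is at least $1/14$, and over $B_j$ it is at most $1/8$. With $B:=\bigcup_jB_j$ and $E':=E\cap(D/4,D)$, we get $\int_B1/w\le\frac74\int_{E'}1/w$.

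Almost everywhere on $(D/4,D)$ we have $w'\le3$, and $w'=-1$ outside $E'\cup B$. Moreover, $w(D)\ge3D/4\ge w(D/4)$. Therefore
$$
0\le\int_{D/4}^D\frac{w'}{w}\le-\int_{D/4}^D\frac1w+4\int_{E'\cup B}\frac1w\le-\int_G\frac1w+11\int_{E'}\frac1w .
$$
Together with \eqref{eq:56}, this proves (ii).
\end{proof}

If the functions of Lemma~\ref{lem:walls} are walls for $c=8\epsilon\le1/5$, then Lemma~\ref{lem:progress} provides an instance at $(\gamma(D),D)$ on which every sequence of step-sizes has
\begin{equation}\label{eq:master}
\epsilon^2N_\epsilon\ge\frac1{120000}\int_{D/2}^{3D/4}\frac{du}{\ell(u)} .
\end{equation}
Both of our lower bounds follow from this inequality.

\begin{theorem}\label{th:pinched}
Let $\M$ be a Hadamard manifold of dimension at least two with $K\le-b^2$, where $b\ge0$. For every $p_0\in\M$, $D>0$ and $0<\epsilon\le1/40$, there is an instance at $(p_0,D)$ on which every sequence of step-sizes has
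$$
N_\epsilon\ge10^{-6}\,(1+bD)\,\epsilon^{-2}.
$$
\end{theorem}
\begin{proof}
Take any $\gamma$ with $\gamma(D)=p_0$, and $\omega:=b^2$. Then $1/\ell=\max\{b,20/D\}$. By Lemma~\ref{lem:walls}(i), $c^2w_jw_j''\le48c^2\le2$ and $2w_j''/w_j\le b^2$, so the $w_j$ are walls. The integral in \eqref{eq:master} equals $\max\{bD/4,5\}\ge(1+bD)/5$.
\end{proof}

\begin{remark}
If $\kappa\le K\le-b^2<0$, then Theorem~\ref{th:pinched} matches \eqref{eq:zeta} up to a constant that depends only on the ratio $\sqrt{|\kappa|}/b$. In particular, no step-size strategy improves the order of \eqref{eq:zeta} in the hyperbolic plane.
\end{remark}

\begin{theorem}\label{th:lower}
Let $\M$ be a Hadamard surface, $D>0$, and $\gamma$ any unit speed geodesic, with Jacobi field $J_0$. There are a point $p_0$ on $\gamma$ and $\epsilon_0>0$ with the following property. For each $0<\epsilon\le\epsilon_0$ there is an instance at $(p_0,D)$ on which every sequence of step-sizes has
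$$
N_\epsilon\ge10^{-7}\Big(1+\log\frac{J_0(D)}{D}\Big)\epsilon^{-2}.
$$
\end{theorem}
\begin{proof}
Put $\Lambda:=\log(J_0(D)/D)$ and $\omega:=\max\{0,|K\circ\gamma|-D^{-2}\}$. By Lemma~\ref{lem:jacobi}(ii) and \eqref{eq:ell},
$$
\lambda_0(u)-\frac1u\le\frac2{\ell(u)}+\frac{\ell(u)}{D^2}\le\frac3{\ell(u)} .
$$
By \eqref{eq:LJ}, the integral of $1/\ell$ over one of the four quarters of $[0,D]$ is at least $\Lambda/12$. It is also at least $5$, hence at least $(1+\Lambda)/13$. Translate the parameter of $\gamma$, $\omega$ and $\ell$ so that this quarter becomes $[D/2,3D/4]$. Then put $p_0:=\gamma(D)$ and apply Lemma~\ref{lem:walls}. By continuity of $K$, there is $\delta>0$ such that $K\le-\omega(u)$ on $B[\gamma(u),\delta]$ for all $u\in[0,D]$. The functions $w_j$ do not depend on $c$, so they are walls for all small $c$. The result now follows from \eqref{eq:master}.
\end{proof}

\begin{remark}
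The selection of subgradients matters only at points of $\gamma$, and from a point $p_k$ outside $\gamma$ exactly one value of $t_k$ leads to such a point. Some restriction on $\gamma$ is necessary, since $c\gamma'(u)$ is also a subgradient there and allows one to finish in a single step.
\end{remark}

To combine the upper and lower bounds, define the {\it optimal complexity factor}
$$
\mathcal C(\M,D):=\sup_{p_0\in\M}\ \limsup_{\epsilon\to0}\ \epsilon^2\sup_{\text{instances at }(p_0,D)}\ \inf_{\{t_k\}}N_\epsilon .
$$
The infimum is taken after the instance is fixed, so it covers every possible step-size strategy.

\begin{corollary}\label{cor:main}
For every Hadamard surface $\M$ and every $D>0$,
$$
10^{-7}\,(1+\log L(D))\le\mathcal C(\M,D)\le24\,(1+\log L(D)).
$$
The same holds if the infimum over step-sizes is replaced by Strategy~\ref{st:local}. In particular, $\mathcal C(\M,D)$ is finite if and only if $L(D)$ is finite.
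\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:upper}, and take the supremum over $\gamma$ in Theorem~\ref{th:lower}, using \eqref{eq:LJ}.
\end{proof}

\begin{remark}
If $K\ge\kappa$, then $L(D)\le\sinh(\sqrt{|\kappa|}D)/(\sqrt{|\kappa|}D)$, with equality when $K\equiv\kappa$. Thus $1+\log L(D)\le1+\sqrt{|\kappa|}D$, and the two sides have the same order in constant curvature.
\end{remark}

\section{Examples}\label{sec:ex}
We begin with the matrix manifold used in the experiments of \cite{FLP}, where the order of \eqref{eq:zeta} cannot be improved. We then give two surfaces where it is far from optimal or does not apply.

\begin{example}[Positive definite matrices]
Let $\Sigma\subset\M$ be a complete connected totally geodesic submanifold, and let $f$ be the function of an instance on $\Sigma$. Then
$$
\tilde f(p):=\inf_{q\in\Sigma}\left\{f(q)+\tau\,d(p,q)\right\}
$$
is convex and $\tau$-Lipschitz on $\M$, extends $f$, and has the same optimal value. For $y,q\in\Sigma$ and $s\in\partial f(y)$ we have $\|s\|\le\tau$, and so
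$$
f(q)+\tau d(p,q)\ge f(y)+\langle s,\exp_y^{-1}q\rangle+\tau\|\exp_y^{-1}p-\exp_y^{-1}q\|\ge f(y)+\langle s,\exp_y^{-1}p\rangle .
$$
Hence $s\in\partial\tilde f(y)$. If we keep the same selection on $\Sigma$, the iterates never leave $\Sigma$, and lower bounds pass from $\Sigma$ to $\M$.

Now let $\M=\mathbb P^n_{++}$, $n\ge2$, with the metric $\langle U,V\rangle=\operatorname{tr}(VX^{-1}UX^{-1})$ at $X$. This manifold is homogeneous and $-1/2\le K\le0$. The matrices $\operatorname{diag}(Y,I_{n-2})$, with $Y\in\mathbb P^2_{++}$ and $\det Y=1$, form a totally geodesic plane of curvature $-1/2$. So the conclusion of Theorem~\ref{th:pinched} holds on $\mathbb P^n_{++}$ with $b=1/\sqrt2$, and it matches \eqref{eq:zeta} up to an absolute constant.
\end{example}

\begin{example}[A smoothed cone]\label{ex:cone}
Let $\chi:[0,+\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,+\infty)$. Let $\psi''=\chi\psi$, $\psi(0)=0$, $\psi'(0)=1$, and give the plane the metric $dr^2+\psi(r)^2d\theta^2$ in polar coordinates about a point $o$. This is a Hadamard surface with $K=-\chi(r)$, so $\kappa=-1$ and $\zeta\ge D$.

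A geodesic meets $B[o,3]$ in a segment of length at most $6$. On this segment $(J_0+J_0')'\le J_0+J_0'$, and outside it $J_0'$ is constant. Hence $J_0(D)/D\le J_0'(D)\le e^6(1+D)$. By Theorem~\ref{th:upper}, Strategy~\ref{st:local} satisfies, at every starting point,
$$
\limsup_{\epsilon\to0}\ \epsilon^2\sup N_\epsilon\le152+24\log(1+D).
$$
No constant damping comes close to this for large $D$, as we now show.
\end{example}

\begin{proposition}
On the surface of Example~\ref{ex:cone}, let $D\ge180$ and $0<\epsilon<1/(20D)$. For every $\alpha>0$ there is an instance at $(o,D)$ on which Strategy~\ref{st:polyak} has $N_\epsilon\ge10^{-5}D\,\epsilon^{-2}$.
\end{proposition}
\begin{proof}
If $\alpha>2$, take $f=d(\cdot,q)$ with $d(o,q)=D$. Each iteration multiplies the value by $\alpha-1$, so $N_\epsilon=+\infty$.

Let $30/D\le\alpha\le2$. Put $a:=D-1$ and $c:=1/(10D)$, and choose $h\in[11,3a]$ with $\alpha=8h/(3(a+h))$. Choose $\gamma$ so that $o$ is one of the two points $p^\pm:=\exp_{\gamma(a)}(\pm ch\,\nu(a))$; then $d(o,\gamma(0))\le D$. Let $w_1$ be the $C^1$ function with $w_1(a)=h$, $w_1'(a)=3$, $w_1''=4$ on $(a-1,a)$ and $w_1''=0$ outside $[a-1,a]$. For $u\in(a-1,a)$ we have $8\le w_1(u)\le3D$ and $B[\gamma(u),cw_1(u)/2]\subset B[o,2]$, so $w_1$ is a wall. Define $f$ by \eqref{eq:f}, with $m=1$.

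The function $\frac23\Psi+\frac13\Psi_1$ is a minorant of $\Phi$ that touches it at $(p^\pm,a)$. There its derivative in $u$ vanishes, and its gradient $s^\pm$ in $p$ has norm $4/3$ and points away from $\gamma(a)$. Since $a\in I(p^\pm)$, the first assertion of Lemma~\ref{lem:convex} gives $f(p^\pm)=c(a+h)$ and $s^\pm\in\partial f(p^\pm)$. With these subgradients the step-size is $\frac34\alpha c(a+h)=2ch$. The iterates therefore alternate between $p^+$ and $p^-$. As $f(p^\pm)\ge cD>2\epsilon D$, again $N_\epsilon=+\infty$.

Finally, let $\alpha<30/D\le1/6$. Take the instance of Lemma~\ref{lem:progress} with $m=0$ and $\gamma(D)=o$, and let $y_k$ be the distance from $p_k$ to $\gamma(\R)$. Consider the iterations before $x_k$ first leaves $(D/4,2D]$. Each step is directed through $\gamma(x_k)$, so $y_{k+1}\le\max\{y_k,t_k\}$. The minimizer of $\rho_p$ lies in $I(p)$, so \eqref{eq:short} gives $\rho_p\le\frac32\min\rho_p$ on $I(p)$. Using \eqref{eq:both} and $\|s_k\|\ge1$, we obtain
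$$
|x_{k+1}-x_k|\le3c\,y_{k+1},\qquad\qquad t_k\le\alpha f(p_k)\le\alpha(2cD+3y_k).
$$
By induction from $y_0=0$, it follows that $y_k\le4\alpha cD$ and $|x_{k+1}-x_k|\le12\alpha c^2D$. Hence $N_\epsilon\ge1/(16\alpha c^2)=1/(1024\,\alpha\epsilon^2)\ge10^{-5}D\epsilon^{-2}$.
\end{proof}

\begin{example}[Curvature unbounded below]
Let $\mu:\R\to[1,2]$ be smooth and nondecreasing, with $\mu'$ supported in the intervals $[j,j+16^{-j}]$, $j\ge1$, and with maximum of $\mu'$ equal to $2^j$ on the $j$-th interval. Give $\R^2$ the metric $dx^2+\psi(x)^2dy^2$, where $\psi>0$ and $\psi'=\mu\psi$. This is a Hadamard surface, and its curvature $K=-\mu'-\mu^2\le-1$ is unbounded below.

Along a unit speed geodesic, $x''=\mu(x)(1-x'^2)\ge0$. The time during which $|x'|\le4^{-j}$ is thus at most $3\cdot4^{-j}$, and the remaining time spent over the $j$-th interval is at most $2\cdot4^{-j}$. So the integral of $|K|$ over a segment of length one is at most $4+5\sum_{j\ge1}2^{-j}=9$. Lemma~\ref{lem:jacobi}(ii) with $\ell=1$ and \eqref{eq:LJ} give $\log L(D)\le10D$. By Theorems~\ref{th:upper} and \ref{th:pinched},
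$$
10^{-6}(1+D)\le\mathcal C(\M,D)\le8+240D,
$$
which is the same order as in the hyperbolic plane.
\end{example}

\section{Conclusion}\label{sec:concl}
On Hadamard surfaces and at high accuracy, the curvature factor of \cite{FLP} can be replaced by $1+\log L(D)$, and no choice of step-sizes gives a factor of smaller order. This also settles, in the same setting, the question of curvature unbounded below: some strategy has an asymptotic factor independent of the starting point exactly when the exponential maps are uniformly Lipschitz on balls of radius $D$.

Two questions remain open. First, in Theorems~\ref{th:upper} and \ref{th:lower} the accuracy at which the asymptotic regime begins depends on the surface, the starting point and $D$, and we have not estimated it. Second, in dimension three or more we have matching bounds only in special cases, such as pinched negative curvature and the positive definite matrices. There a slow run need not follow one geodesic, and Jacobi fields in different directions can grow at different rates. We do not know which quantity takes the place of $\log L(D)$ in general.

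\end{document}
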